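# Streaming Feature Coresets via a Single Quadratic Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balancing on a data stream requires a small weighted subsample that preserves feature sums. The main theorem of Ren et al. (2026) states that merge-and-reduce with greedy balanced halving and bucket size $m=\lceil 2/\varepsilon^2\rceil$ preserves the sum of $n$ feature vectors to within $\varepsilon n$. This paper proves that guarantee, with the same constant, memory and running time, from one invariant: the squared error never exceeds twice the sum of the squared weights. The proof fixes a choice that the original construction leaves open, the order within each pair. Some such choice is necessary: the published argument has a gap, and the theorem is false when pairs are ordered by position alone. We then give a direct proof of the resulting error bound for the average treatment effect (ATE). With $d$ random features, it implies the rate of Ren et al. whenever $\log n=\mathcal O(\sqrt d)$. Outside this range, we show that their bound fails in its stated generality.

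## 1. Introduction

A weighted ATE estimator corrects for confounding by making the treated and control groups resemble the whole population. When observations arrive in a stream, the weights must be learned from a summary. The FCore method of Ren et al. (2026) builds this summary by repeatedly halving buckets of random feature vectors. Its analysis rests on a deterministic coreset guarantee (their Theorem 4.3), from which an ATE error bound is derived (their Eq. (17)).

The difficulty in the coreset guarantee is the accumulation of error. One halving is easy to control, but a bucket at level $\ell$ is the product of $2^{\ell-1-k}$ halvings at each level $k<\ell$. The published proof counts only one per level (their Eq. (19)). Counting all of them in the triangle inequality loses a factor of order $\log(n/m)$.

To avoid this loss, we observe that the two halves of a bucket produce opposite errors. One of them therefore has a nonpositive inner product with the error accumulated so far. If that half is kept, squared errors are subadditive, and the sum of the squared weights does all the bookkeeping.

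The paper makes three contributions. 1) We prove the coreset guarantee by a short induction, with no decomposition of the error over levels, buckets or paths. 2) We derive the ATE bound from one linear approximation of each regression function, without a discrepancy metric over the function class. 3) We give counterexamples for the two places where our statements differ from the original ones: the order within pairs, and the range $\log n\gg\sqrt d$.

## 2. Related Work

**Coresets.** Greedy signing is taken from Karnin & Liberty (2019), whose deterministic streaming coreset has size $\mathcal O(\log^3(\varepsilon^2n)/\varepsilon^2)$. Summing errors over levels, at a logarithmic cost, remains the standard analysis of merge-and-reduce (see, e.g., Chen et al., 2026). Cancellation between halvings is usually obtained from randomness. Karnin & Liberty (2019) keep either half with equal probability, and Ivkin et al. (2019) anticorrelate consecutive choices in quantile sketches. Shetty et al. (2022) and Gong et al. (2026) compose randomized halvings, such as the pairwise kernel halving of Dwivedi & Mackey (2021).

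Our rule can be read as the method of conditional expectations applied to the coin of Karnin & Liberty. Steering by the accumulated residual is also the idea behind herding (Chen et al., 2010). What we add is the invariant, which gives the exact deterministic bound stated by Ren et al. within their own construction.

**Random features.** Rahimi & Recht (2008) approximate a function by sampling the coefficients of its integral representation. Lanthaler & Nelsen (2023, Lemma 4.3) handle square-integrable coefficients by truncation and Bernstein's inequality.

Lemma 4.5 below uses their technique, applied to all observed points at once. This uniformity is needed because the coreset and the balancing weights are computed from the features. The corresponding step of Ren et al. (their Lemma 4.7) is proved only for measures fixed before the features are drawn.

## 3. Problem Formulation and Notation

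At time $i$ we observe covariates $\boldsymbol x_i\in\mathcal X\subset\mathbb R^p$, a treatment $a_i\in\{0,1\}$ and an outcome $y_i$. A feature map $\phi:\mathcal X\to\mathbb R^d$ satisfies $\|\phi(\boldsymbol x)\|\le1$ and takes $\mathcal O(pd)$ time to evaluate. The coreset guarantee uses nothing else about the data.

**Target estimand.** For the statistical results, the units are i.i.d. and satisfy overlap, ignorability and consistency. With potential outcomes $Y_0,Y_1$ and $r_a(\boldsymbol x)=\mathbb E[Y_a\mid \boldsymbol X=\boldsymbol x]$, the target is $\mathrm{ATE}=\mathbb E[r_1(\boldsymbol X)-r_0(\boldsymbol X)]$.

**Weighted ATE estimator.** Each group $a$ has a coreset $\mathcal S_a\subset[n]$ with weights $v_j$. Once both groups are nonempty, probability vectors $\boldsymbol z_a$ on $\mathcal S_a$ define

$$\widehat{\mathrm{ATE}}=\sum_{j\in\mathcal S_1}z_{1,j}y_j-\sum_{j\in\mathcal S_0}z_{0,j}y_j .$$

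Their balancing loss is $\mathcal L_\Phi=b_0^2+b_1^2$, where

$$b_a=\Big\|\sum_{j\in\mathcal S_a}z_{a,j}\phi_j-\frac1n\sum_{j\in\mathcal S_0\cup\mathcal S_1}v_j\phi_j\Big\|.$$

The vector $\boldsymbol z=(\boldsymbol z_0,\boldsymbol z_1)$ may depend in any way on the covariates, treatments and features, but not on the outcome noise. In this notation, Eq. (17) of Ren et al. asserts that, with probability at least $1-\delta$,

$$|\widehat{\mathrm{ATE}}-\mathrm{ATE}|=\mathcal O\big(\varepsilon+d^{-1/4}+n^{-1/2}+\sqrt{\mathcal L_\Phi}+\|\boldsymbol z\|\big).\tag{1}$$

In its explicit form (their Eq. (62)), the constant depends only on $\delta$ and on the parameters $C,\sigma$ below.

**Notation.** We write $\phi_i=\phi(\boldsymbol x_i)$ and $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean, $\operatorname{sign}(0)=+1$, and $\varepsilon\in(0,1]$.

## 4. Methodology

Sec. 4.1 proves the coreset guarantee. Sec. 4.2 passes from feature sums to regression functions, and Sec. 4.3 combines the two. The following assumptions are used only after Sec. 4.1.

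**Choice of function class.** Let $\boldsymbol h_1,\dots,\boldsymbol h_D$ be i.i.d. copies of $\boldsymbol h$, independent of the data, and set

$$\phi(\boldsymbol x)=D^{-1/2}\big(\psi(\boldsymbol x;\boldsymbol h_k)\big)_{k=1}^D,\qquad \|\psi(\boldsymbol x;\boldsymbol h)\|\le1 .$$

We allow $\psi$ to be scalar ($D=d$) or two-dimensional ($D=d/2$). The second case covers the cosine–sine Fourier features used by FCore.

**Assumption 4.1** (Outcome regression). For $a\in\{0,1\}$, $r_a(\boldsymbol x)=\mathbb E\langle g_a(\boldsymbol h),\psi(\boldsymbol x;\boldsymbol h)\rangle$ for some $g_a$ with $\mathbb E\|g_a(\boldsymbol h)\|^2\le C^2$.

This class is the radius-$C$ ball in the RKHS of $k(\boldsymbol x,\boldsymbol x')=\mathbb E\langle\psi(\boldsymbol x;\boldsymbol h),\psi(\boldsymbol x';\boldsymbol h)\rangle$, the setting in which Ren et al. state Eq. (1). It contains their integral class, for which $|g_a|\le C$. Note that $|r_a|\le C$.

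**Assumption 4.2** (Outcome noise). Given all covariates and treatments, the residuals $\eta_i=y_i-r_{a_i}(\boldsymbol x_i)$ are independent, centered and $\sigma^2$-sub-Gaussian.

### 4.1. Feature Coresets Construction

---

**Algorithm 1** Streaming Feature Coreset with Oriented Pairs

**Input:** a stream of items $(\phi_i,y_i)$, bucket size $m$.
**Output:** at any time, the stored items $S$ and their weights $\boldsymbol v$.

Start with empty buckets $\mathcal B_0,\mathcal B_1,\dots$ and $\boldsymbol e=\boldsymbol 0$. Append each arriving item to $\mathcal B_0$ with weight $1$. Whenever a bucket $\mathcal B_\ell$ holds $2m$ items, each of weight $v=2^\ell$, compress it:

1. Split the bucket into ordered pairs $(j_k,j_k')$, $k\in[m]$, in any way. Let $\boldsymbol\Delta_k=\phi_{j_k}-\phi_{j'_k}$.
2. Set $\chi_1=+1$ and $\chi_k=-\operatorname{sign}\big\langle\sum_{i<k}\chi_i\boldsymbol\Delta_i,\boldsymbol\Delta_k\big\rangle$ for $k\ge2$. Let $\boldsymbol s=\sum_k\chi_k\boldsymbol\Delta_k$.
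3. **If $\langle\boldsymbol e,\boldsymbol s\rangle>0$, reverse every pair and replace $\boldsymbol s$ by $-\boldsymbol s$.**
4. From pair $k$, keep the first item if $\chi_k=+1$ and the second otherwise. Append the kept items, in their existing order, to $\mathcal B_{\ell+1}$ with weight $2v$. Empty $\mathcal B_\ell$ and set $\boldsymbol e\leftarrow\boldsymbol e+v\boldsymbol s$.

---

**Relation to the original construction.** Without Line 3, this is the algorithm of Ren et al. in the balanced form for which their theorem is stated. They do not specify the pairs. Reversing every pair negates both arguments of each inner product in Line 2, so the greedy signs do not change. Each compression above is therefore exactly their balanced halving, applied to a particular choice of ordered pairs. Making this choice costs one stored vector, and one inner product per compression.

**Theorem 4.3** (Coreset guarantee and complexity). *Let $m=\lceil2/\varepsilon^2\rceil$. For every stream and every $n$, the coreset held by Algorithm 1 after $n$ items satisfies*

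$$\Big\|\sum_{j\in S}v_j\phi_j-\sum_{i=1}^n\phi_i\Big\|\le\varepsilon n .\tag{2}$$

*The algorithm uses $\mathcal O(d\log n/\varepsilon^2)$ memory and $\mathcal O(pdn)$ total time.*

*Proof.* In Line 4, $\boldsymbol s$ is the sum of the kept features minus the sum of the discarded ones. A compression thus changes $\sum_jv_j\phi_j$ by $v\boldsymbol s$, so $\boldsymbol e$ always equals the vector inside the norm in Eq. (2). We claim that at all times

$$\boxed{\ \|\boldsymbol e\|^2\le2\sum_{j\in S}v_j^2 .\ }\tag{3}$$

Both sides start at zero, and an arrival increases only the right side. For a compression, recall that $\|\boldsymbol u+\boldsymbol w\|^2\le\|\boldsymbol u\|^2+\|\boldsymbol w\|^2$ whenever $\langle\boldsymbol u,\boldsymbol w\rangle\le0$. By Line 2, this gives $\|\boldsymbol s\|^2\le\sum_k\|\boldsymbol\Delta_k\|^2\le4m$. By Line 3, the left side of Eq. (3) then grows by at most $4mv^2$. The right side grows by exactly $2\big(m(2v)^2-2mv^2\big)=4mv^2$, which proves the claim.

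If no compression has occurred, then $\boldsymbol e=\boldsymbol 0$. Otherwise the largest weight was given to $m$ items at once. The total weight always equals the number of arrivals, so the largest weight is at most $n/m$. Hence

$$\|\boldsymbol e\|^2\le2\cdot\frac nm\sum_{j\in S}v_j=\frac{2n^2}m\le\varepsilon^2n^2 .$$

At most $1+\log_2n$ buckets are used, each holding at most $2m$ items, which gives the memory bound. A compression takes $\mathcal O(md)$ time and permanently discards $m$ items, so all compressions take $\mathcal O(dn)$ time. Computing the features takes $\mathcal O(pdn)$ time. $\square$

Without Line 3 the conclusion can fail, even in dimension one.

**Proposition 4.4** (Necessity of orientation). *Omit Line 3, and form the ordered pairs by any fixed rule on bucket positions, such as $(1,2),(3,4),\dots$. For all integers $m,H\ge1$, some stream of $n=m2^H$ features in $\{-1,+1\}$ has error at least $2n(1-e^{-H/(2m)})$. For $H=2m$, the error exceeds $n$.*

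*Proof.* See Appendix A. $\square$

### 4.2. Error Decomposition

Extend $\boldsymbol z_a$ by zero to $[n]$ and put $c_{a,i}=z_{a,i}-1/n$, so that $\sum_i|c_{a,i}|\le2$. Then

$$\widehat{\mathrm{ATE}}-\mathrm{ATE}=e_{\rm sam}+e_{\rm noi}+\sum_ic_{1,i}r_1(\boldsymbol x_i)-\sum_ic_{0,i}r_0(\boldsymbol x_i),\tag{4}$$

where

$$e_{\rm sam}=\frac1n\sum_i(r_1-r_0)(\boldsymbol x_i)-\mathrm{ATE},\qquad e_{\rm noi}=\sum_i(z_{1,i}-z_{0,i})\eta_i .$$

If $r_a$ were linear in $\phi$, the last two sums in Eq. (4) would be controlled by Cauchy–Schwarz. The next lemma shows that it is nearly linear on the observed points.

**Lemma 4.5** (Linear approximation). *Fix $r$ as in Assumption 4.1, points $\boldsymbol x_1,\dots,\boldsymbol x_n$, and $\lambda>0$. With probability at least $1-(2n+1)e^{-\lambda}$, there is $\boldsymbol\theta\in\mathbb R^d$ with*

$$\|\boldsymbol\theta\|\le2C,\qquad\max_{i\in[n]}|r(\boldsymbol x_i)-\langle\boldsymbol\theta,\phi_i\rangle|\le3C\sqrt{\lambda/D}.$$

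*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10): if $|W|\le b$ and $\mathbb EW^2\le s^2$, then the mean of $D$ independent copies of $W$ exceeds $\mathbb EW$ by more than $s\sqrt{2\lambda/D}+b\lambda/(3D)$ with probability at most $e^{-\lambda}$. When $b=s\sqrt{D/\lambda}$, this deviation is at most $2s\sqrt{\lambda/D}$.

Let $g$ represent $r$, and define

$$T=C\sqrt{D/\lambda},\qquad\bar g=g\,\mathbf 1\{\|g\|\le T\},\qquad\boldsymbol\theta=D^{-1/2}(\bar g(\boldsymbol h_k))_{k=1}^D .$$

Replacing $g$ by $\bar g$ changes $r$ pointwise by at most $\mathbb E\|g\|^2/T\le C\sqrt{\lambda/D}$. Applying the inequality to the $2n$ variables $W=\pm\langle\bar g(\boldsymbol h),\psi(\boldsymbol x_i;\boldsymbol h)\rangle$ with $(s,b)=(C,T)$ then gives the approximation bound. Applying it to $W=\|\bar g(\boldsymbol h)\|^2$ with $(s,b)=(CT,T^2)$ gives $\|\boldsymbol\theta\|^2\le3C^2$. A union bound finishes the proof. $\square$

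### 4.3. Overall Guarantee

**Theorem 4.6** (ATE error bound). *Run Algorithm 1 on each group with $m=\lceil2/\varepsilon^2\rceil$, and let $\delta\in(0,1)$. Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, the estimator, if defined, satisfies*

$$|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le4C\varepsilon+2C\sqrt{2\mathcal L_\Phi}+12C\sqrt{\frac{\log(12n/\delta)}D}+\sqrt{2\log\frac8\delta}\,\Big(\frac{2C}{\sqrt n}+\sigma\|\boldsymbol z\|\Big).\tag{5}$$

*Proof.* Adding Eq. (2) over the two groups and dividing by $n$ shows that the pooled coreset mean is within $\varepsilon$ of $\frac1n\sum_i\phi_i$. Hence $\|\sum_ic_{a,i}\phi_i\|\le b_a+\varepsilon$.

Condition on the covariates and apply Lemma 4.5 to $r_0$ and $r_1$ with $\lambda=\log(12n/\delta)$. Except with probability $\delta/2$, both groups satisfy

$$\Big|\sum_ic_{a,i}r_a(\boldsymbol x_i)\Big|\le2C(b_a+\varepsilon)+6C\sqrt{\lambda/D}.\tag{6}$$

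By Hoeffding's lemma, $e_{\rm sam}$ is centered and $4C^2/n$-sub-Gaussian. Given the covariates, treatments and features, $e_{\rm noi}$ is centered and $\sigma^2\|\boldsymbol z\|^2$-sub-Gaussian. Each therefore exceeds its share of the last term of Eq. (5) in absolute value with probability at most $\delta/4$. Substitute these bounds into Eq. (4) and use $b_0+b_1\le\sqrt{2\mathcal L_\Phi}$. $\square$

**Comparison with the original rate.** Eq. (5) has $\sqrt{\log n/d}$ in place of $d^{-1/4}$. It implies Eq. (1) when $\log n=\mathcal O(\sqrt d)$, and improves the feature term when $\log n=o(\sqrt d)$. We do not obtain Eq. (1) for longer streams in general. It is false there, even for weights that minimize $\mathcal L_\Phi$ exactly.

**Proposition 4.7** (Necessity of the logarithm). *Let $d\to\infty$, and let $t=t_d\in(0,1]$ satisfy $td^{1/4}\to\infty$ and $d(1+t)/2\in\mathbb Z$. Let $n\ge d^5e^{dt^2}$ and $\varepsilon=n^{-1/2}$. There are noiseless models with $C=1$, and balancing weights, such that with probability tending to one*

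$$\mathcal L_\Phi=0,\qquad\|\boldsymbol z\|=\mathcal O(d^{-2}),\qquad|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge t/4 .$$

*Proof.* See Appendix B. $\square$

Whenever $\log n\gg\sqrt d$, we can take $t\asymp\min\{1,\sqrt{\log n/d}\}$, while the right side of Eq. (1) is $\mathcal O(d^{-1/4})=o(t)$. Theorem 4.6 thus recovers Eq. (1) on the whole range where it holds in general.

*Remark.* For Gaussian Fourier features on a bounded domain, Eq. (1) holds for all $n$ if its constant may also depend on the domain and the bandwidth. Let $\Gamma=\sup_{\boldsymbol x,\boldsymbol x'}|k(\boldsymbol x,\boldsymbol x')-\langle\phi(\boldsymbol x),\phi(\boldsymbol x')\rangle|$. Sriperumbudur & Szabó (2015, Theorem 1) show that $\Gamma\le(K+\sqrt{2\lambda})/\sqrt D$ with probability at least $1-e^{-\lambda}$, where $K$ depends only on $p$, the bandwidth and the diameter of $\mathcal X$. Take $\lambda=\log(2/\delta)$ and replace Eq. (6) by the Cauchy–Schwarz bound

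$$\Big|\sum_ic_{a,i}r_a(\boldsymbol x_i)\Big|^2\le C^2\sum_{i,j}c_{a,i}c_{a,j}k(\boldsymbol x_i,\boldsymbol x_j)\le C^2\big((b_a+\varepsilon)^2+4\Gamma\big).$$

## 5. Conclusion

Once each halving is oriented against the accumulated error, the streaming coreset guarantee follows from the single inequality $\|\boldsymbol e\|^2\le2\sum_jv_j^2$. One linear approximation then turns it into an ATE bound that is valid for weights learned from the features. Our counterexamples use very long streams, and the second uses a specially chosen minimizer. They limit the worst-case statements and do not bear on the experiments reported for FCore.

# Appendix

The appendices contain the two counterexamples. Neither is used in the proofs of Theorems 4.3 and 4.6.

## A. Proof of Proposition 4.4

We build the stream backwards from its final coreset.

**Step 1: Undoing one compression.** Suppose that at most one pair in a bucket has unequal entries. Every inner product in Line 2 then vanishes, so the signs are $(+1,-1,\dots,-1)$. The surviving positions are therefore the same for all such buckets.

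Let $\boldsymbol u\in\{\pm1\}^m$ have $k$ positive entries. Write $\boldsymbol u$ in the surviving positions and copy each entry to its partner. If $k\ge1$, change the partner of one positive entry to $-1$. The resulting bucket compresses to $\boldsymbol u$. Since $k\le m$, it has $\max\{2k-1,0\}\le(2-1/m)k$ positive entries.

**Step 2: Recursion.** Start at level $H$ with a list of $m$ positive entries. Apply Step 1, split the bucket into its first and last $m$ entries, and repeat on both lists down to level $0$. This produces a stream of length $n=m2^H$ with at most

$$m(2-1/m)^H\le ne^{-H/(2m)}$$

positive entries. Its sum is at most $2ne^{-H/(2m)}-n$. Its final coreset consists of $m$ positive entries of weight $2^H$, with weighted sum $n$. The difference is at least $2n(1-e^{-H/(2m)})$. $\square$

## B. Proof of Proposition 4.7

**Step 1: The model.** Let $\boldsymbol X$ be uniform on $\{\pm1\}^{2d}$, and assign treatment by an independent fair coin. Let $h$ be uniform on $[2d]$ and $\psi(\boldsymbol x;h)=x_h$. Set

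$$Y_0=0,\qquad Y_1=r_1(\boldsymbol X)=\frac1{2d}\sum_{h=1}^{2d}X_h .$$

Assumption 4.1 holds with $g_0=0$ and $g_1=1$, and $\mathrm{ATE}=0$. Since $m=2n$, no compression occurs.

**Step 2: A subpopulation that the features do not detect.** Condition on $h_1,\dots,h_d$, and choose a set $J$ of $d$ coordinates containing none of them. Let $\boldsymbol\xi_i\in\{\pm1\}^d$ collect the coordinates of $\boldsymbol x_i$ outside $J$, so that $\phi_i$ is a linear function of $\boldsymbol\xi_i$. Define

$$G_a=\Big\{i:\ a_i=a,\ \sum_{h\in J}x_{i,h}=td\Big\}.$$

A sum of $d$ fair signs equals $td$ with probability at least $e^{-d\kappa}/(d+1)$, where $\kappa$ is the Kullback–Leibler divergence of $\mathrm{Ber}(\frac{1+t}2)$ from $\mathrm{Ber}(\frac12)$ (Cover & Thomas, 2006, Theorem 11.1.4). The inequality $\log u\le u-1$ gives $\kappa\le t^2$, so $\mathbb E|G_a|\ge d^4/4$. By Chebyshev's inequality, both sets have size at least $d^4/5$ with probability tending to one.

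**Step 3: Exact balance.** Condition on such sets $G_0,G_1$. The $\boldsymbol\xi_i$ remain i.i.d. uniform. Let $\bar{\boldsymbol\xi}$ be their mean over $[n]$. Let $\bar{\boldsymbol\xi}_a$ and $\boldsymbol\Sigma_a$ be their empirical mean and covariance over $G_a$, both normalized by $|G_a|$. Second moments and Markov's inequality give

$$\|\bar{\boldsymbol\xi}\|+\|\bar{\boldsymbol\xi}_a\|=\mathcal O_P(d^{-3/2}),\qquad\|\boldsymbol\Sigma_a-\mathbf I\|_F=\mathcal O_P(d^{-1}).$$

In particular, $\boldsymbol\Sigma_a$ is invertible with probability tending to one. Put $z_{a,j}=0$ outside $G_a$, and

$$z_{a,j}=\frac{1+\big\langle\boldsymbol\Sigma_a^{-1}(\bar{\boldsymbol\xi}-\bar{\boldsymbol\xi}_a),\ \boldsymbol\xi_j-\bar{\boldsymbol\xi}_a\big\rangle}{|G_a|},\qquad j\in G_a .$$

These weights sum to one and satisfy $\sum_jz_{a,j}\boldsymbol\xi_j=\bar{\boldsymbol\xi}$, so $\mathcal L_\Phi=0$.

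Since $\|\boldsymbol\xi_j-\bar{\boldsymbol\xi}_a\|\le2\sqrt d$, the inner products above are uniformly $\mathcal O_P(d^{-1})$. With probability tending to one, we therefore have $0\le z_{a,j}\le2/|G_a|$, and hence $\|\boldsymbol z\|^2\le20/d^4$. On the exceptional events, use uniform weights instead.

**Step 4: The error.** Every unit in $G_1$ has coordinate sum $td$ on $J$. Thus, outside the exceptional events,

$$\widehat{\mathrm{ATE}}-\mathrm{ATE}=\frac{td+\mathbf 1^\top\bar{\boldsymbol\xi}}{2d}=\frac t2+\mathcal O_P(d^{-2}),$$

which is at least $t/4$ with probability tending to one. $\square$
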